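# Uniqueness without convergence: Gauss-Newton's method for nonsingular quadratic systems

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study Gauss-Newton's method for square quadratic systems $F(x)=0$ with rational coefficients, where $F$ is a bijection of $\mathbb R^n$ and $\det F'\ge 1$ everywhere. The solution is unique, and the method coincides with Newton's method and never breaks down. We prove that, in every sufficiently large fixed dimension, convergence from all initial points is undecidable and in fact $\Pi^0_2$-complete. For quadratic systems with constant determinant, finite termination would follow from a positive answer to the quadratic case of the homogeneous dependence problem. We prove that the answer to that problem is negative.

2020 *Mathematics Subject Classification.* 65H10, 14R15, 03D35.

Key words and phrases. *Gauss-Newton's method, quadratic systems, global convergence, undecidability, nilpotent Jacobian, dependence problem.*

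## 1. INTRODUCTION

A solution $p$ of the least squares problem

$$\min \tfrac12\|F(x)\|^2 \tag{1.1}$$

is commonly approximated by Gauss-Newton's method (GN),

$$x_{k+1}=x_k-[F'(x_k)^TF'(x_k)]^{-1}F'(x_k)^TF(x_k). \tag{1.2}$$

For square $F$ this is Newton's method. Lipschitz conditions on $F'$ yield a ball of convergence and a ball of uniqueness around $p$ [1, 4, 7]. Argyros, Cho and George [1] improve these estimates by restricting the analysis to a domain on which a center-Lipschitz condition keeps $F'$ of full rank.

We ask what happens when no restriction is needed: the Lipschitz function is constant, the rank is full everywhere, and the ball of uniqueness is the whole space. We call $F:\mathbb R^n\to\mathbb R^n$ a *nonsingular quadratic system* if its components are polynomials of degree at most two with rational coefficients, $F$ is bijective, and $\det F'\ge1$ on $\mathbb R^n$.

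The usual obstructions to convergence are absent from this class. Every step is defined, and $p$ is the only stationary point of (1.1). The cycles of length two, which prove optimality of the radius in [1, 7], are excluded as well. Indeed,

$$F(y)-F(x)=F'\big(\tfrac{x+y}{2}\big)(y-x), \tag{1.3}$$

whereas on such a cycle the left side equals twice the right side.

There is also an algebraic reason to expect convergence. Suppose that $\det F'$ is a nonzero constant, in which case a quadratic map has a polynomial inverse [19]. After affine changes of coordinates, $F(x)=x-H(x)$, where $H$ is homogeneous quadratic and $H'$ is nilpotent. The *homogeneous dependence problem* [6, Chapter 7] asks whether the components of a homogeneous polynomial map with nilpotent Jacobian must be linearly dependent. A relation $\lambda\cdot H=0$ puts the first iterate in the invariant hyperplane $\lambda\cdot x=0$, on which $F$ has the same form. By induction, a positive answer in degree two would make GN terminate in at most $n$ steps. De Bondt [3] found counterexamples of degree three and higher. The quadratic case was left open (see also [18]), and we know of no earlier solution.

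Our results are the following.

- $(a_1)$ Every rational map over $\mathbb Q$ with nowhere vanishing denominator is simulated exactly, after a fixed delay, by ratios of coordinates along suitable GN orbits of a nonsingular quadratic system.
- $(a_2)$ In every sufficiently large fixed dimension, global convergence of GN for nonsingular quadratic systems is $\Pi^0_2$-complete. In particular it can fail, and no algorithm decides it.
- $(a_3)$ The homogeneous dependence problem has a negative answer in degree two.

Blum, Shub and Smale [2] showed that the set of good initial points for Newton's method can be undecidable in their model of exact real computation. Our question concerns Turing machines whose input is the system. Graça and Zhong [9] constructed an analytic dynamical system with a non-computable basin. Korda [10] and Shevchenko, Liu and Liu [15] proved undecidability of stability for polynomial vector fields. In these three papers the dynamics can be chosen freely. Here it must be the Newton iteration of a quadratic diffeomorphism, whose continuous Newton flow always converges.

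Section 2 collects auxiliary results. Section 3 contains the proofs of $(a_1)$–$(a_3)$.

## 2. AUXILIARY RESULTS

Let $\mathbb N=\{0,1,\dots\}$, and let $S_e$ be the $e$-th recursively enumerable subset of $\mathbb N$. We use three standard facts.

- The set $\{e: S_e\text{ is infinite}\}$ is $\Pi^0_2$-complete under many-one reductions [16].
- Every recursively enumerable relation is a projection of the set of zeros in $\mathbb N$ of an integer polynomial [12].
- The first-order theory of the real field is decidable [17].

The use of Diophantine equations in problems about real functions goes back to Richardson [14].

**Lemma 2.1.** *There is an integer polynomial $W_e(\eta,N)\ge0$ in $e$, $\eta$ and $N=(N_1,\dots,N_\nu)$ with the following properties. If $S_e$ is infinite, then $\inf_{N\in\mathbb N^\nu}W_e(\eta,N)=0$ for every real $\eta$. If $S_e$ is finite, then $W_e(\eta,\cdot)\ge1$ on $\mathbb N^\nu$ for some $\eta$.*

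*Proof.* Choose an integer polynomial $D(e,N)$ which has a zero in $N_3,\dots,N_\nu\in\mathbb N$ exactly when $N_2\ge1$ and $N_1\le lN_2$ for some $l\in S_e$. Put
$$W_e=D^2+(N_2\eta^2-N_1)^2.$$
If $S_e$ is infinite, all pairs with $N_2\ge1$ occur, and Dirichlet's approximation theorem applies. Otherwise take $\eta$ with $\eta^2\ge l+1$ for all $l\in S_e$. □

The next lemma is a form of Kronecker's theorem, proved by the classical kernel argument. Put $\gamma_i=\zeta_i/\bar\zeta_i$, where $\zeta_1,\dots,\zeta_\nu$ are Gaussian primes dividing distinct primes congruent to $1$ modulo $4$.

**Lemma 2.2.** *There is $C>0$ such that, for all complex $\omega_1,\dots,\omega_\nu$ of modulus one and every integer $M\ge2$, some integer $j\in[M,e^{CM}]$ satisfies*
$$|\omega_i\gamma_i^j-1|^2\le C\,\frac{\log M}{M},\qquad i=1,\dots,\nu .$$

*Proof.* By unique factorization, $|\prod_i\gamma_i^{m_i}-1|\ge C_0^{-M}$ for every nonzero integer vector with $|m_i|\le M$, where $C_0=\prod_i|\zeta_i|$. The trigonometric polynomial
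$$T(\omega)=\prod_i|(1+\omega_i)/2|^{2M}$$
has nonnegative coefficients with sum $1$, and its constant term satisfies $T_0\ge(2M+1)^{-\nu}$. Its mean at the points $(\omega_i\gamma_i^j)_i$, $M\le j<M+J$, is therefore at least $T_0-2C_0^M/J$. For $J=\lceil4C_0^M/T_0\rceil$, one of these values is at least $T_0/2$. Now use $T(\omega)\le\exp(-M|\omega_i-1|^2/4)$. □

**Lemma 2.3.** *From $e$ one can compute a map $\Phi_e=\varphi/q$ of a Euclidean space into itself, with a distinguished coordinate $r$. Here $\varphi$ and $q\ge1$ are polynomial with rational coefficients, and the dimension and a bound for the degrees are independent of $e$. Every orbit $\xi_j=\Phi_e^j(\xi_0)$ is $O(j)$. Moreover:*

(i) *if $S_e$ is infinite, each orbit satisfies $0\le r_j\le\exp(-\varepsilon\,258^j)$ for some $\varepsilon>0$ and all large $j$;*

(ii) *if $S_e$ is finite, some orbit satisfies $r_j\ge1$ for all $j$.*

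*Proof.* The state consists of real numbers $\eta,\tau,h,r$, complex numbers $\omega_1,\dots,\omega_\nu$, and linear functionals $\mu_1,\dots,\mu_\nu$. Each $\mu_i$ acts on the real polynomials $\phi$ in one variable whose degree is at most the total degree of $W$. Put $\mu=\mu_1\otimes\dots\otimes\mu_\nu$ and

$$\chi_i=\frac1{1+h^2|\omega_i-1|^6},\qquad 
g=\frac{1+\tau^2\mu(W_e(\eta,\cdot))^2}{1+\tau^2\mu(1)^2+\tau^2\sum_i(|\omega_i|^2-1)^2}.$$

Define $\Phi_e$ by

$$\eta^+=\eta,\qquad \tau^+=\tau+1,\qquad h^+=h+\frac{\tau}{1+\tau^2},\qquad \omega_i^+=\gamma_i\omega_i,$$

$$\mu_i^+(\phi)=\tfrac12\mu_i(\phi(\cdot+1))+\chi_i\phi(0),\qquad 
r^+=4\,\frac{r^{258}}{1+r^{258}}\cdot\frac{g}{1+g}.$$

This map has the required form. Along any orbit, $h_j=\log j+O(1)$ and

$$\mu_{i,j}(\phi)=\sum_{l=0}^{j-1}2^{-l}\chi_{i,j-1-l}\,\phi(l)+2^{-j}\mu_{i,0}(\phi(\cdot+j)). \tag{2.1}$$

Thus the functionals stay bounded and $\xi_j=O(j)$.

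For (ii), take $\eta$ from Lemma 2.1 and start with $\omega_i=1$, $\mu_i=0$, $r=1$. By (2.1), each $\mu_{i,j}$ is integration against a nonnegative measure on $\mathbb N$. Hence $\mu(W_e)\ge\mu(1)\ge0$ and $g\ge1$ at every step. Induction gives $r_j\ge1$.

For (i), we first show that $\liminf g_j=0$ on every orbit. If some $|\omega_i|\ne1$, then $\chi_{i,j}\to0$. It follows that $\mu_{i,j}\to0$, and so $g_j\to0$.

Otherwise fix $N\in\mathbb N^\nu$, and apply Lemma 2.2 to the numbers $\omega_{i,0}\gamma_i^{-1-N_i}$ with $M\to\infty$. Along the resulting indices $j$ we have $h_j=O(M)$, so $\chi_{i,j-1-N_i}\to1$. For fixed $l\neq N_i$ we have $\omega_{i,j-1-l}\to\gamma_i^{N_i-l}\ne1$, so $\chi_{i,j-1-l}\to0$. Dominated convergence in (2.1) gives
$$\mu_{i,j}(\phi)\to2^{-N_i}\phi(N_i).$$
Hence $g_j\to W_e(\eta,N)^2$ along these indices. By Lemma 2.1, $\liminf g_j=0$.

Finally, $0\le r^+\le4\min(g,r^{258})$. Therefore some $r_j$ lies in $[0,1/8]$, and $4r_{j+1}\le(4r_j)^{258}$ from then on. This proves (i). □

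For a sequence $x$ write $\nabla x_k=x_k-x_{k-1}$. For any bilinear product put

$$(x\star y)_k=x_{k-1}y_k+\nabla x_k\,y_{k-1}=x_ky_k-\nabla x_k\nabla y_k . \tag{2.2}$$

This is the linearization of $xy$ at step $k-1$, evaluated at step $k$. A sequence is therefore a GN orbit of a nonsingular quadratic system exactly when it satisfies, for $k\ge1$, the equations of the system with each product replaced by $\star$.

We need a system on which GN always converges but need not terminate. For $s,v\in\mathbb R^3$ and $t\in\mathbb R$, let

$$K(s,v,t)=(s-s\times v,\ \ v-ts,\ \ t-\|s\|^2). \tag{2.3}$$

**Lemma 2.4.** *$K$ is a nonsingular quadratic system, and all its GN orbits converge to $0$. On the orbit starting at $s_0=(\frac12,0,0)$, $v_0=(0,\frac12,0)$, $t_0=0$, the numbers $\delta_k=\nabla t_k$ satisfy*

$$\delta_k\ge\exp(-O(4^k)),\qquad \det(\delta_{k+i-j})_{0\le i,j<M}\sim\delta_k^M \tag{2.4}$$

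*as $k\to\infty$, for each fixed $M$.*

*Proof.* Put $w=v-ts$. Since $s\times v=s\times w$, the map $K$ is the composition of $(s,v,t)\mapsto(s,w,t-\|s\|^2)$ with the substitution $s\mapsto s+w\times s$. Hence $K$ is bijective and $\det K'=1+\|w\|^2$.

By (2.2), for $k\ge1$,

$$s_k=\nabla s_k\times w_{k-1},\qquad w_k=-\nabla t_k\nabla s_k,\qquad t_k=\|s_k\|^2-\|\nabla s_k\|^2 . \tag{2.5}$$

For the first identity, insert $v_k=t_{k-1}s_k+\nabla t_k\,s_{k-1}$ into $s_k=s_{k-1}\times v_k+\nabla s_k\times v_{k-1}$.

In particular $s_k\perp\nabla s_k$, so
$$\|s_{k-1}\|^2=\|s_k\|^2+\|\nabla s_k\|^2 .$$
Thus $\nabla s_k\to0$ and $t_k$ is bounded. By (2.5), $w_k$, $s_k$, $t_k$ and $v_k$ tend to $0$, in this order.

On the specified orbit put $\sigma_k=\|s_k\|^2$ and $\omega_k=\|w_k\|^2$. For $k\ge1$, both $s_k$ and $s_{k-1}$ are orthogonal to $w_{k-1}$. Consequently

$$\sigma_k=\frac{\sigma_{k-1}\omega_{k-1}}{1+\omega_{k-1}},\qquad \omega_k=\delta_k^2(\sigma_{k-1}-\sigma_k),\qquad t_k=2\sigma_k-\sigma_{k-1}.$$

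Here $\sigma_0=\omega_0=1/4$ and $\delta_1=-3/20$. Induction gives $0<\omega_k\le1/4$, $0<\sigma_k\le\sigma_{k-1}/5$ and, for $k\ge2$,
$$\delta_k=\sigma_{k-2}-3\sigma_{k-1}+2\sigma_k\in[\tfrac25\sigma_{k-2},\sigma_{k-2}].$$
It follows that

$$\sigma_k/\sigma_{k-1}\sim\omega_{k-1}\to0,\qquad \delta_k\sim\sigma_{k-2},\qquad \omega_k\sim\sigma_{k-2}^2\sigma_{k-1}.$$

Hence $\delta_k\sim\delta_{k-1}\delta_{k-2}\delta_{k-3}^2$. So $\delta_k\ge\delta_{k-1}^4$ eventually, which gives the first estimate.

These relations also give $\delta_{k+1}\delta_{k-1}/\delta_k^2\to0$. With $\vartheta_k=(\delta_{k+1}/\delta_{k-1})^{1/2}$, we obtain $\delta_{k+l}/(\delta_k\vartheta_k^l)\to0$ for each fixed $l\ne0$. Multiplying the $(i,j)$ entry of the matrix in (2.4) by $\vartheta_k^{j-i}$ preserves the determinant and produces $\delta_k(I+o(1))$. □

The last lemma is needed only for $(a_3)$. Define *trees* recursively. The letters $1,2,3$ are trees of size one. Each unordered pair of trees $S,T$, possibly equal, gives a tree $ST$ of size $|S|+|T|$. Let $a_n$ be the number of trees of size $n$, and put

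$$A(z)=\sum a_nz^n,\qquad \Pi(z)=\sum p_nz^n=\prod_{n\ge1}(1-z^n)^{-a_n},\qquad \sum r_nz^n=(1-z)^3\Pi(z).$$

**Lemma 2.5.** *The integers $d_n=3a_n+3r_n+2r_{n-1}-3p_n$ are unbounded above.*

*Proof.* We locate the singularity of $A$ as in Otter [13]. The recursive definition gives $A(z)=3z+\frac12(A(z)^2+A(z^2))$, that is,

$$(1-A(z))^2=1-6z-A(z^2). \tag{2.6}$$

Since $3^{n-1}\le a_n\le12^n$, the radius of convergence $\rho$ lies in $(0,1)$. The right side of (2.6) is nonnegative and strictly decreasing on $[0,\rho)$, and it is analytic at $\rho$. It must vanish at $\rho$, since otherwise $A$ would continue analytically across $\rho$, contrary to Pringsheim's theorem. Thus $A(\rho)=1$, and differentiating (2.6) shows that $A'(z)\to+\infty$ as $z\uparrow\rho$.

From $6\rho+3\rho^2\le1$ we get $\rho<0.155$. For $0\le z\le\rho$ we have $A(z)\le z/\rho$ by convexity, and $A(z^2)\le A(z)^2$. Hence $A(z)\le3z+z^2/\rho^2\le4z$ for $0\le z\le\rho^2$. Therefore

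$$\log\Pi(\rho)=\sum_{j\ge1}\frac{A(\rho^j)}j\le1+\frac{2\rho^2}{1-\rho}<1.057,\qquad \Pi(\rho)<2.88 .$$

With $r_{-1}=0$, the generating function of $d_n$ is $\Delta=3A-\psi\Pi$, where
$$\psi(z)=3-(3+2z)(1-z)^3=7z-3z^2-3z^3+2z^4 .$$
Since $\psi(\rho)<7\rho-3\rho^2<1.013$, we have $\psi(\rho)\Pi(\rho)<2.92$. Also $\Pi'=\Pi A'+O(1)$ as $z\uparrow\rho$. It follows that
$$\Delta'(z)=(3-\psi(z)\Pi(z))A'(z)+O(1)\to+\infty .$$
If $d_n$ were bounded above, then $\Delta'$ would be bounded above on $[0,\rho)$, because $\rho<1$. □

## 3. GLOBAL CONVERGENCE

We build large systems from copies of (2.3) and equations of two simple kinds.

**Definition 3.1.** A *gate* is an equation that sets a new unknown, its output, equal to an affine function or a bilinear product of earlier unknowns. Coefficients are rational, and unknowns may be vectors. A *circuit* is a finite list of gates starting from some input unknowns. The *defect* of a gate is its left side minus its right side.

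A circuit can be read in two ways. First, each output is a polynomial in the inputs and the defects. Replacing the outputs by the defects is a unitriangular polynomial change of variables.

Second, if the inputs are arbitrary sequences, replacing products by $\star$ determines output sequences, which we call the *responses*. They are defined after a number of steps depending only on the circuit. Along a GN orbit of a system containing the circuit, the outputs eventually equal the responses. All identities between sequences below are meant for large $k$.

**Definition 3.2.** The *clock* consists of finitely many independent copies of (2.3), numbered $0,1,\dots$. Its state is denoted by $\theta$, and $t^{(i)}$ is the last unknown of copy $i$. On the *distinguished orbit*, copy $i$ follows the orbit of Lemma 2.4 advanced by $i$ steps. A *weight* is a sequence determined by the clock orbit which tends to $0$ on every clock orbit and has modulus at least $\exp(-O(4^k))$ on the distinguished one.

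Products and fixed shifts of weights are weights.

**Proposition 3.1.** *Let $d\ge1$, let $M\ge d+6$ be even, and suppose that the clock has at least $M$ copies. There are weights $c,\tilde c$ with the following property. For every polynomial $P(x)$ of degree at most $d$ with rational coefficients, there are circuits with inputs $\theta,x$ whose outputs $\mathcal D[P]$ and $\mathcal E[P]$ have the responses*

$$\mathcal D[P]_k=c_kP(x_{k-1}),\qquad \mathcal E[P]_k=\tilde c_kP(x_{k-2}). \tag{3.1}$$

*As a polynomial in the inputs and defects, $\mathcal E[P]$ does not involve $x$. The number $c_k$ is a fixed polynomial in the $t^{(i)}_j$ with $i<M$ and $k-M\le j\le k$.*

*Proof.* We work in the exterior algebra of $\mathbb R^M$, write its product by juxtaposition, and identify its top degree with $\mathbb R$. Put
$$e=(t^{(0)},\dots,t^{(M-1)}),\qquad \epsilon=\nabla e,\qquad t=t^{(0)},\qquad \tilde t=t^{(1)}.$$
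For any sequence $Z$, the two forms of (2.2) give

$$\begin{aligned}(e\star(e\star Z))_k&=e_{k-1}(e_{k-1}Z_k+\epsilon_kZ_{k-1})+\epsilon_k(e_{k-1}Z_{k-1}-\epsilon_{k-1}\nabla Z_{k-1})\\&=-\epsilon_k\epsilon_{k-1}\nabla Z_{k-1}.\end{aligned} \tag{3.2}$$

Applying this operation to $t$, once and $M/2-1$ times respectively, yields the responses

$$Y_k=-\epsilon_k\epsilon_{k-1}\nabla t_{k-1},\qquad B_k=-\epsilon_k\epsilon_{k-1}\cdots\epsilon_{k-M+3}\nabla t_{k-M+3}.$$

A product with a repeated $\epsilon$ vanishes. Hence

$$B_iY_j=0\quad\text{for}\quad i-M+3\le j\le i+1. \tag{3.3}$$

On the other hand,
$$\alpha_k:=B_{k-2}Y_k=\nabla t_{k-1}\nabla t_{k-M+1}\det(\epsilon_k,\dots,\epsilon_{k-M+1})$$
is a weight, by (2.4).

For each monomial $x^{(1)}\cdots x^{(l)}$, form the chain of gates $x^{(1)}(x^{(2)}(\cdots(x^{(l)}Y)))$. Let $Z$ be the linear combination of these chains given by the coefficients of $P$. By (2.2),

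$$Z_k\in P(x_{k-1})Y_k+\operatorname{span}(Y_{k-1},\dots,Y_{k-d}). \tag{3.4}$$

Add the gates $X=tB$ and $\mathcal D[P]=XZ$. The response $X_{k-1}Z_k+\nabla X_kZ_{k-1}$ is a combination of products $B_iY_j$ with $k-2\le i\le k$ and $k-d-1\le j\le k$. By (3.3), only $B_{k-2}Y_k$ survives. Its coefficient is $\nabla t_{k-1}P(x_{k-1})$. This gives the first formula of (3.1), with $c_k=\alpha_k\nabla t_{k-1}$.

For the second formula, add gates computing

$$\tilde Z=t(\tilde tZ)-\tilde t(tZ),\qquad \tilde X=tX,\qquad \mathcal E[P]=\tilde X\tilde Z .$$

When $\tilde Z$ is expressed through $Z$, the clock and the defects, the two terms $t\tilde tZ$ cancel. So $\mathcal E[P]$ does not involve $x$.

Its response nevertheless depends on $x$. By (3.2) in dimension two, $\tilde Z_k=-\kappa_k\nabla Z_{k-1}$, where $\kappa_k=\nabla t_k\nabla\tilde t_{k-1}-\nabla\tilde t_k\nabla t_{k-1}$ is a weight by (2.4). Thus $(\tilde X\star\tilde Z)_k$ is a combination of products $B_iY_j$ with $k-3\le i\le k$ and $k-d-3\le j\le k-1$. Only $B_{k-3}Y_{k-1}$ survives. By (3.4), the second formula holds with
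$$\tilde c_k=-\kappa_k\alpha_{k-1}\nabla t_{k-1}\nabla t_{k-2}. \qquad\square$$

The circuit $\mathcal E$ allows feedback without changing the Jacobian determinant. The counterexample to the Markus–Yamabe conjecture in [5] exploits a similar difference between pointwise and dynamical behavior.

**Theorem 3.1.** *Let $P:\mathbb R^m\to\mathbb R^m$ and $Q:\mathbb R^m\to\mathbb R$ be polynomial maps with rational coefficients. One can construct a nonsingular quadratic system $F$, containing a clock and an unknown $u\in\mathbb R^m$, and weights $a,b$ such that:*

(i) *every GN orbit satisfies, for large $k$,*

$$u_{k+4}=a_k\,\frac{b_k^2P(u_k)}{1+b_k^2Q(u_k)^2}; \tag{3.5}$$

(ii) *for any clock orbit and any sequence $u$ satisfying (3.5) for large $k$, a tail of $(\theta_k,u_k)$ extends to a GN orbit;*

(iii) *a GN orbit converges to the solution if and only if $u_k\to0$.*

*The number of unknowns depends only on $m$ and a bound for the degrees of $P$ and $Q$.*

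*Proof.* Choose $d\ge2$ with $\deg P,\deg Q\le d-2$. Let $M,\mathcal D,\mathcal E,c,\tilde c$ be as in Proposition 3.1.

*Step 1: two auxiliary weights.* The GN map of the clock is a polynomial map divided by a polynomial that is at least $1$. The same is true of its iterates. Therefore
$$c_{k+2}=f_1(\theta_{k-M})/f_2(\theta_{k-M})$$
for polynomials $f_1$ and $f_2\ge1$ in the unknowns of the first $M$ copies.

Enlarge the clock so that Proposition 3.1 also applies to the degrees of $f_1$ and $f_2$. Apply the corresponding larger version of $\mathcal D$ to $f_1$, and then $M-1$ more times to the successive outputs. Do the same with $f_2$. The final responses $\pi_k,\tilde\pi_k$ equal $f_1(\theta_{k-M})$ and $f_2(\theta_{k-M})$ multiplied by the same weight. Hence both are weights, and

$$\pi_k=c_{k+2}\tilde\pi_k. \tag{3.6}$$

From now on $\mathcal D$ again has its original meaning.

*Step 2: division.* Form $y=\mathcal D[\pi Q(u)]$ and $\tilde y=\mathcal D[\tilde\pi Q(u)]$. By (3.1) and (3.6), $y_{k-1}=c_k\tilde y_{k-1}$. Thus
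$$\nabla y_k=c_k\big(\pi_{k-1}Q(u_{k-1})-\tilde y_{k-1}\big).$$
For a scalar input $z$, consider the circuit
$$\mathcal M(z)=yz-\mathcal D\big[(\pi Q(u)-\tilde y)z\big].$$
Its response is $(y\star z)_k-\nabla y_k\,z_{k-1}=y_{k-1}z_k$. Introduce unknowns $z,\tilde z$ and the linear equations

$$z+\mathcal M(\tilde z)=1,\qquad \tilde z-\mathcal M(z)=0 . \tag{3.7}$$

For sequences, these equations are equivalent to

$$z_k=\frac1{1+y_{k-1}^2},\qquad \tilde z_k=y_{k-1}z_k. \tag{3.8}$$

We let the two copies of $\mathcal M$ share the unknowns $X,Y$ of Proposition 3.1. In every chain we place $z$, or $\tilde z$, next to $Y$. As polynomials in the inputs and defects, $\mathcal M(z)$ and $\mathcal M(\tilde z)$ are then affine in $z$ and $\tilde z$ respectively, with the same slope
$$\Gamma=y-(\pi Q(u)-\tilde y)XY .$$

*Step 3: feedback.* The weight $c$ is the response of $\mathcal D[1]$. Coordinate by coordinate, form $u^{(1)}=\mathcal D[\pi^2P(u)]$ and $u^{(2)}=\mathcal D[c\,u^{(1)}]$, and impose

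$$u-\mathcal E[z\,u^{(2)}]=0. \tag{3.9}$$

Let $F$ consist of the clock equations, all the gates, (3.9) and (3.7). This is a square quadratic system. If chains are provided for all monomials up to the relevant degree, its size depends only on $m$ and $d$.

*Step 4: nonsingularity.* The gates form one circuit with inputs $\theta,u,z,\tilde z$. Replace their outputs by the vector $R$ of defects. In these coordinates $F$ is

$$\big(R,\ \ K(\theta),\ \ u-\phi_0(R,\theta),\ \ z+\Gamma\tilde z+\phi_1,\ \ \tilde z-\Gamma z+\phi_2\big),$$

where $K$ acts on each copy, $\phi_0$ is polynomial, and $\Gamma,\phi_1,\phi_2$ are polynomials in $R,\theta,u$. This map is block triangular. It is bijective, and
$$\det F'=(1+\Gamma^2)\prod_i(1+\|w^{(i)}\|^2)\ge1 .$$

*Step 5: orbits.* By (3.1) and (3.8),
$$u^{(2)}_{k+2}=c_{k+2}c_{k+1}^2\pi_k^2P(u_k),\qquad z_{k+2}=\frac1{1+c_{k+1}^2\pi_k^2Q(u_k)^2}.$$
So, given (3.8), equation (3.9) for sequences is exactly (3.5), with $a_k=\tilde c_{k+4}c_{k+2}$ and $b_k=c_{k+1}\pi_k$. This proves (i).

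For (ii), compute the response $y$ from $\theta$ and $u$. Define $z,\tilde z$ by (3.8), and let all remaining outputs be the responses. Every linearized equation then holds for large $k$, so a tail is a GN orbit.

For (iii), suppose that $u_k\to0$. The clock converges, and responses to convergent inputs converge. Hence $y$ converges, then $z$ and $\tilde z$ converge by (3.8), and then all outputs converge. The limit is a fixed point of the continuous GN map, so it is the solution. Conversely, if the orbit converges, then $u_k$ is bounded and (3.5) gives $u_k\to0$. □

**Corollary 3.1.** *Let $\Phi=\varphi/q:\mathbb R^m\to\mathbb R^m$, where $\varphi,q$ are polynomial with rational coefficients and $q$ has no real zero. There are a nonsingular quadratic system, whose unknowns include $\lambda\in\mathbb R$ and $\bar u\in\mathbb R^m$, and an integer $j_0$ with the following property. For each $\xi\in\mathbb R^m$, some GN orbit satisfies $\lambda_{4j}\neq0$ and*
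$$\bar u_{4j}/\lambda_{4j}=\Phi^{j+j_0}(\xi),\qquad j=0,1,\dots .$$

*Proof.* Put $u=(\lambda,\bar u)$, $Q=0$ and $P(u)=\lambda^\ell(q,\varphi)(\bar u/\lambda)$, where $\ell$ exceeds the degrees of $\varphi$ and $q$. Use the distinguished clock orbit. Start (3.5) from $(1,\xi)$ at a fixed index beyond which $a_kb_k\neq0$, and put $u=0$ in the other three residue classes modulo $4$. Apply Theorem 3.1(ii). The number of discarded terms does not depend on $\xi$. □

We can now prove the main convergence result.

**Theorem 3.2.** *There is $n_0$ such that, for every $n\ge n_0$, the set of nonsingular quadratic systems in $n$ unknowns for which GN converges to the solution from every initial point is $\Pi^0_2$-complete.*

*Proof.* Take $\Phi_e=\varphi/q$ from Lemma 2.3. Choose $\ell$, independent of $e$, larger than the degrees of $\varphi$ and $q$. Write $u=(\lambda,\bar u)$ and $\xi=\bar u/\lambda$, and put

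$$P(u)=\lambda^{2\ell+257}\,r(\xi)\,\big(q(\xi),\varphi(\xi)\big),\qquad Q(u)=\lambda^\ell .$$

These are polynomials, and $P$ is divisible by $\lambda$. Let $F_e$ be the system given by Theorem 3.1. It is computable from $e$, and its dimension $n_0$ does not depend on $e$.

Consider (3.5) along the indices $k=k_0+4j$, with $k_0$ large, and number its terms by $j$. If $\lambda$ vanishes at one of these indices, then $u$ vanishes at all later ones. Otherwise $u=\lambda_j(1,\xi_j)$, where $\xi_{j+1}=\Phi_e(\xi_j)$ and

$$\lambda_{j+1}=a_k\,\frac{b_k^2\lambda_j^{2\ell}}{1+b_k^2\lambda_j^{2\ell}}\;\lambda_j^{257}\,r_j\,q(\xi_j). \tag{3.10}$$

Suppose that $S_e$ is infinite, and take any GN orbit. In a residue class where $\lambda_j$ never vanishes, Lemma 2.3(i) and $a_k\to0$ give
$$\log|\lambda_{j+1}|\le257\log|\lambda_j|-\varepsilon\,258^j+O(\log j).$$
Hence $257^{-j}\log|\lambda_j|\to-\infty$. Since $\xi_j=O(j)$, we obtain $u_k\to0$ in all four residue classes. By Theorem 3.1(iii), the orbit converges to the solution.

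Suppose that $S_e$ is finite. Use the distinguished clock orbit and the orbit $\xi_j$ of Lemma 2.3(ii). Choose $k_0$ and $C>0$ such that
$$\frac{|a_k|b_k^2}{1+b_k^2}\ge\exp(-C\,256^j)\quad\text{for all }k=k_0+4j .$$
Define $\lambda_j$ by (3.10), starting from $\lambda_0=\exp C$. If $\log|\lambda_j|\ge C\,256^j$, then $r_jq(\xi_j)\ge1$ implies
$$\log|\lambda_{j+1}|\ge257\,C\,256^j-C\,256^j=C\,256^{j+1}.$$
So $\lambda_j$ is unbounded. Put $u=0$ in the other residue classes. Theorem 3.1(ii) gives an unbounded GN orbit.

Thus GN converges globally for $F_e$ if and only if $S_e$ is infinite. Adding unknowns with equations $x_i=0$ extends this reduction to every $n\ge n_0$.

It remains to show that the set belongs to $\Pi^0_2$. By Tarski's theorem, one can decide whether a given quadratic map is a nonsingular quadratic system. If it is, let $\mathcal N$ be its GN map, and let $U(p,\rho)$ denote the open ball of radius $\rho$ about the solution. Since $\mathcal N'(p)=0$, a search finds a rational $\rho>0$ such that $\|\mathcal N(x)-p\|\le\frac12\|x-p\|$ on $U(p,\rho)$. By compactness, global convergence is equivalent to
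$$\forall J\in\mathbb N\ \ \exists k\in\mathbb N:\quad \mathcal N^k([-J,J]^n)\subset U(p,\rho).$$
The inclusion is decidable, again by Tarski's theorem. □

**Systems with constant determinant**

The determinants above are not constant. When the determinant is constant, the argument for finite termination in Section 1 needs a linear equation among the linear combinations of the given equations. Such an equation need not exist. The proof is a dimension count in the spirit of Golod and Shafarevich [8].

**Theorem 3.3.** *For some $N$ there is a homogeneous quadratic map $H=(H_1,\dots,H_N)$ in $N$ variables, with rational coefficients, such that $H'$ is nilpotent and $H_1,\dots,H_N$ are linearly independent over $\mathbb C$. The map $X\mapsto X-H(X)$ has Jacobian determinant $1$ and a polynomial inverse.*

*Proof.* Take a variable $X_T$ of degree $|T|$ for each tree $T$, and let $\mathcal P=\mathbb Q[X_T]$ with this grading. Write $x=(X_1,X_2,X_3)^T$ and
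$$R_{ST}=X_{ST}-X_SX_T .$$
The three entries of $x$, together with the $R_T$ for $|T|\ge2$, form another system of algebraically independent homogeneous generators of $\mathcal P$. Let $\mathcal R=\mathbb Q[R_T]$, and let $\mathcal A_n$ be the span of the $X_T$ with $|T|=n$. In the notation of Lemma 2.5, the graded pieces satisfy
$$\dim\mathcal A_n=a_n,\qquad \dim\mathcal P_n=p_n,\qquad \dim\mathcal R_n=r_n .$$

We use the classical pencil of nilpotent matrices (see [11])

$$G(g,h)=\begin{pmatrix}0&g&0\\h&0&g\\0&-h&0\end{pmatrix},\qquad \det(I-G(g,h))=1 .$$

The vectors

$$f=c+G(g,h)x,\qquad c\in\mathcal R_n^3,\quad g,h\in\mathcal R_{n-1}, \tag{3.11}$$

form a subspace of $\mathcal P_n^3$ of dimension $3r_n+2r_{n-1}$. Its intersection $\mathcal V$ with $\mathcal A_n^3$ therefore has dimension at least $d_n$. By Lemma 2.5 we can fix $n\ge2$ with $\dim\mathcal V\ge9$.

We claim that some $f\in\mathcal V$ has linearly independent components. If $\dim(\mathcal A_n\cap\mathcal R_n)\ge3$, this is immediate with $g=h=0$. Otherwise the pairs $(g,h)$ arising from $\mathcal V$ form a space $\mathcal G\subset\mathcal R_{n-1}\otimes\mathbb Q^2$ of dimension at least $9-6=3$.

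Let $\sigma$ be the automorphism of $\mathcal P$ that sends $X_T$ to $(-1)^lX_{T^*}$. Here $T^*$ is obtained by exchanging the letters $1$ and $3$, and $l$ is the number of letters $3$ in $T$. It preserves $\mathcal A_n$ and $\mathcal R$, and it sends $(X_1,X_2,X_3)$ to $(X_3,X_2,-X_1)$. If $f\in\mathcal V$ has the pair $(g,h)$, then $(-\sigma f_3,\sigma f_2,\sigma f_1)$ belongs to $\mathcal V$ and has the pair $(\sigma h,-\sigma g)$.

A quarter turn preserves no line of $\mathbb Q^2$. So $\mathcal G$ is not contained in $\mathcal R_{n-1}\otimes v$ for any $v\in\mathbb Q^2$. By dimension, it is not contained in any $g\otimes\mathbb Q^2$ either. Every linear space of tensors of rank at most one is of one of these two kinds. Hence $\mathcal G$ contains a pair with $g,h$ linearly independent. For a corresponding $f$ and $\lambda\in\mathbb Q^3$,

$$\lambda\cdot f=\lambda\cdot c+\lambda_2hX_1+(\lambda_1g-\lambda_3h)X_2+\lambda_2gX_3 .$$

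This vanishes only for $\lambda=0$, which proves the claim.

Write $f_i=\sum_{|ST|=n}f_{i,ST}X_{ST}$. In the finitely many variables $X_T$ with $|T|<n$, define

$$H_i=\sum_{|ST|=n}f_{i,ST}X_SX_T\quad(i=1,2,3),\qquad H_{ST}=X_SX_T\quad(2\le|ST|<n).$$

There is one component for each variable, and all components are quadratic forms in the ordinary sense. The $H_{ST}$ are distinct monomials lying in graded pieces of degree less than $n$. The forms $H_1,H_2,H_3$ lie in $\mathcal P_n$ and are independent by the claim. So all components are linearly independent over $\mathbb Q$, and hence over $\mathbb C$.

Since $H_i=f_i-\sum_{|T|=n}f_{i,T}R_T$, formula (3.11) gives
$$(H_1,H_2,H_3)^T=\tilde c+G(g,h)x$$
with $\tilde c\in\mathcal R_n^3$. The left side involves only trees of size less than $n$. Thus $\tilde c$, $g$ and $h$ are polynomials in $R=(R_T)_{2\le|T|<n}$. Consequently $X\mapsto X-H(X)$ is the composition of the unitriangular map $X\mapsto(x,R)$ with

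$$(x,R)\mapsto\big((I-G(g(R),h(R)))\,x-\tilde c(R),\ R\big).$$

Both maps have Jacobian determinant $1$ and polynomial inverses. Hence $\det(I-H'(X))=1$. Since $H'$ is linear in $X$, also $\det(I-\tau H'(X))=1$ for all $\tau$. Therefore $H'(X)$ is nilpotent. □

**Remark 3.1.** The product $X\cdot Y=\frac12H'(X)Y$ makes $\mathbb Q^N$ a commutative algebra that equals its own square, although all its multiplication operators are nilpotent. So finite-dimensional commutative Engel algebras in characteristic zero need not be solvable. We do not claim that this algebra is power-associative, so Albert's problem, discussed in [18], is not settled here.

**Remark 3.2.** The theorems of [1, 4, 7] give a ball of convergence for every nonsingular quadratic system. By Theorem 3.2, no recursively enumerable family of algorithmically checkable sufficient conditions can detect all the cases in which this ball extends to $\mathbb R^n$. Likewise, no such family of obstructions can detect all the other cases. Appending constant components to $F$ does not change (1.2), so both conclusions also hold for overdetermined quadratic problems with any prescribed rational residual norm.

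The dimensions in Theorems 3.2 and 3.3 are large and have not been optimized, and the divergent orbits that we construct are unbounded. We leave open whether GN can fail to converge for a square quadratic system whose Jacobian determinant is a nonzero constant.
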